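# Contrastive Divergence in Polynomial Time: Stable Inference and Learning in Sparse Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive divergence (CD) trains a restricted Boltzmann machine (RBM) from a few Gibbs steps started at the data. Its update is biased, is not a gradient, and loses its signal when the Gibbs chain freezes. It has remained open whether this rule can train an RBM on a broad class of distributions in polynomial time. We prove that it can. With a sparsely connected hidden layer, a data-independent initialization and a standard sparsity penalty, CD learns every bounded-width Markov random field of order $r$ on $n$ variables in time $n^{O(r)}$. This class contains the bounded-norm RBMs of hidden degree $r$. One Gibbs step suffices, no mixing assumption is needed, and the learned probabilities are multiplicatively accurate at every point. The trained RBM also mixes rapidly whenever the Glauber dynamics of the target does. With a gated penalty, a fixed training set of $O(n^3\log n)$ examples suffices to learn all single-site conditionals, for every fixed $r$.

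## 1 Introduction

Restricted Boltzmann machines (Smolensky, 1986) became practical with contrastive divergence (Hinton, 2002), and the combination was central to the early success of deep learning (Hinton et al., 2006). CD alternates between two phases. The inference phase runs $k$ steps of block Gibbs sampling from a training example, typically with $k=1$. The learning phase changes each weight by the difference between its Hebbian statistics before and after these steps.

This simple rule is difficult to analyze. Its update is a biased estimate of the likelihood gradient (Carreira-Perpiñán & Hinton, 2005) and is not the gradient of any function (Sutskever & Tieleman, 2010). The available quantitative guarantees concern exponential families and require enough Gibbs steps for convexity to outweigh the bias (Jiang et al., 2018; Glaser et al., 2024). Hidden units remove this convexity. Increasing the width, the usual remedy, creates another problem: a large hidden layer can memorize the visible state, so that the chain almost never moves.

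In contrast, the complexity of the learning problem itself is well understood. RBMs whose hidden units have at most $r$ neighbors represent exactly the Markov random fields (MRFs) of order $r$ (Bresler et al., 2019). When the interactions are bounded, specialized algorithms learn these distributions in time $n^{O(r)}$ (Klivans & Meka, 2017). Time $n^{o(r)}$ is impossible if sparse parities with noise are hard to learn (Bresler et al., 2019). This leaves the question of whether an RBM can reach the same benchmark with its own learning rule.

In this work, we answer the question affirmatively for a sparsely connected RBM. We make the following contributions.

- We prove that CD with a constant sparsity cost learns every bounded-width MRF of order $r$ in time $n^{O(r)}$ (Theorem 4.1). The result holds for every fixed $k\ge1$ and at every fixed temperature. All weights and biases share one learning rate, and the graph of the target is unknown. To our knowledge, this is the first polynomial-time learning guarantee for CD on RBMs over such a class.
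- We identify why inference remains stable. A penalty on total activity also controls the activity around each individual visible unit (Lemma 4.2). As a result, the trained RBM has a spectral gap at least a constant times that of the target's Glauber dynamics (Corollary 4.3).
- We analyze repeated use of a fixed training set. With a gated sparsity cost, $O(n^3\log n)$ examples suffice for accurate conditionals, although the network has order $n^r$ hidden units (Theorem 5.1).

## 2 Related Work

**Contrastive divergence:** Yuille (2004) gave sufficient conditions for convergence through stochastic approximation. For fully visible models, Hyvärinen (2006) related single-site CD to pseudolikelihood. Jiang et al. (2018) proved consistency for exponential families, and Glaser et al. (2024) obtained the parametric rate. Both need a number of steps determined by a mixing condition, and the latter leave more general models for future work.

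For RBMs, Karakida et al. (2016) analyzed fixed points with Gaussian visible units. Recent studies treat fixed points of modular RBMs (Agliari et al., 2026), the noise of CD-1 (Natzuka Junior, 2026), and gradient dynamics for variational inference (Khoo & Pan, 2026). The slowing and freezing of the chain during training were studied by Decelle et al. (2021) and Süleymanoğlu (2026).

**Learning and representing MRFs:** Klivans & Meka (2017) and Hamilton et al. (2017) gave algorithms for higher-order MRFs. Bresler et al. (2019), Bresler & Buhai (2020) and Goel et al. (2020) studied RBM targets. These methods use regression or neighborhood search instead of CD. Lemma A.3 is a variant of the polynomial recovery lemma of Klivans and Meka.

Representing distributions with saturated hidden units is classical (Freund & Haussler, 1991; Younes, 1996; Le Roux & Bengio, 2008; Montúfar & Rauh, 2017). The limiting sampler is of the type introduced by Edwards & Sokal (1988). Our potential function follows the view of reparameterized gradient descent as mirror descent (Amid & Warmuth, 2020; Ghai et al., 2022).

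## 3 Preliminaries

### 3.1 Overview of Contrastive Divergence

An RBM has visible units $x\in\{\pm1\}^n$ and hidden units $h\in\{0,1\}^M$. Hidden unit $j$ is connected to a set $S_j\subseteq[n]$, and

$$
u_j(x)=b_j+\sum_{i\in S_j}w_{ji}x_i,\qquad p_\theta(x,h)\propto\exp\Big(\sum_jh_ju_j(x)\Big).
$$

We use no visible biases, since hidden units with $|S_j|=1$ play their role. Put $\phi(u)=\log(1+e^u)$ and $\sigma=\phi'$. The visible marginal is $p_\theta(x)\propto e^{f_\theta(x)}$, where $f_\theta=\sum_j\phi(u_j)$.

Given an example $x$, CD-$k$ samples $h\sim p_\theta(\cdot\mid x)$. It then resamples the visible layer and the hidden layer alternately, $k$ times each, ending at $(x',h')$. The update is

$$
\begin{aligned}
w_{ji}&\leftarrow w_{ji}+\eta\,[(1-\rho_j)h_jx_i-h_j'x_i']\qquad(i\in S_j),\\
b_j&\leftarrow b_j+\eta\,[(1-\rho_j)h_j-h_j'].
\end{aligned}\tag{1}
$$

The term containing the *sparsity cost* $\rho_j\in[0,1]$ is the usual sparsity update (Nair & Hinton, 2009; Hinton, 2012), with target activity zero and evaluated on the current example.

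We run $T\ge3$ updates with $\eta=T^{-1/2}$. The output is $\hat\theta=\theta_\tau$, where $\tau$ is independent and uniform on $\{0,\dots,T-1\}$.

### 3.2 Targets and Parameterization

Fix $2\le r\le n$ and $\Lambda\ge1$, and put $A=1+e^{2\Lambda}$. Write $\chi_U(x)=\prod_{i\in U}x_i$. The target is an MRF of order $r$ and width $\Lambda$:

$$
p^*\propto e^{f^*},\qquad f^*=\sum_{1\le|U|\le r}\hat f^*(U)\chi_U,\qquad \max_i\sum_{U\ni i}|\hat f^*(U)|\le\Lambda .\tag{2}
$$

This includes low-temperature models on which Glauber dynamics needs exponential time to mix.

It also includes every RBM of hidden degree at most $r$ whose visible biases $v_i$ and weights satisfy $|v_i|+\sum_j|w_{ji}|\le2^{-(r-1)/2}\Lambda$. Indeed, the discrete derivative of $\phi(u_j)$ in $x_i$ is bounded by $|w_{ji}|$ and depends on at most $r-1$ variables. Its coefficients therefore have absolute sum at most $2^{(r-1)/2}|w_{ji}|$.

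**Technique (i): Clause initialization.** A *clause* is a pair $(S,\xi)$ with $1\le|S|\le r$ and $\xi\in\{\pm1\}^S$. Assign a clause $(S_j,\xi_j)$ to each hidden unit so that every clause occurs at least once. Initialize with

$$
\xi_{ji}w_{ji}\ge2H,\qquad b_j=-\sum_{i\in S_j}|w_{ji}|,\qquad H=\log(9kMT^2).
$$

The number $M_0$ of clauses satisfies $2n^2\le M_0\le(2n)^r$, and we may take $M=M_0$. Alternatively, $M\ge M_0\log(M_0/\delta)$ uniformly random clauses meet the requirement with probability at least $1-\delta$. We use this initialization in both theorems.

**Technique (ii): Constant cost.** Set $\rho_j=\rho A^{|S_j|}$ for a fixed small $\rho>0$.

Define the *load* of visible unit $i$ by

$$
L_i(x)=\sum_{j:\,i\in S_j}\phi(u_j(x)).
$$

Given $x$, all hidden neighbors of $i$ are off with probability $e^{-L_i(x)}$.

**Technique (iii): Gated cost.** On example $x$, set $\rho_j=\frac1r\,\#\{i\in S_j:L_i(x)>2\Lambda+1\}$.

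**Table 1:** Guarantees for CD. The last two rows treat $r,\Lambda,k$, the accuracy and the confidence as fixed.

| Result | Trained model | Inference | Guarantee |
|---|---|---|---|
| Hyvärinen (2006) | Fully visible | Single-site update | Consistency |
| Glaser et al. (2024) | Exponential family | $k$ above a mixing threshold | Parametric rate |
| **Theorem 4.1 (New)** | RBM | Any $k\ge1$ | Pointwise accuracy in time $n^{O(r)}$ |
| **Theorem 5.1 (New)** | RBM | Any $k\ge1$ | Conditionals from $O(n^3\log n)$ examples |

### 3.3 Freezing in Wide Networks

The following elementary fact illustrates the difficulty caused by width.

**Proposition 3.1.** *Consider a fully connected RBM with zero biases and independent $\mathcal N(0,1/n)$ weights. For every $x$, the probability over the weights and the chain that $x'\ne x$ is at most $2kn\,e^{-c_0M/n}$, where $c_0>0$ is universal.*

The proof is in Section A.3. Without a sparsity cost, each coordinate of the mean update is at most $2\eta\Pr(x'\ne x)$ in absolute value. Representing all targets in (2) exactly requires $M=\Omega(n^{r-1})$ by parameter counting. For $r\ge3$, a sufficiently expressive network with this initialization therefore starts with an exponentially small signal. Our analysis must control the mobility of the chain together with the error of the model.

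## 4 Polynomial-Time Learning of Markov Random Fields

### 4.1 CD with a Constant Sparsity Cost

**Theorem 4.1 (Polynomial-time learning).** *There are constants $C_1,C_2,K$, depending only on $r$ and $\Lambda$, with the following property. Let $p^*$ satisfy (2), let $k\ge1$, and let $\epsilon,\delta\in(0,1)$. Run CD-$k$ on independent examples from $p^*$, using the constant cost with*

$$
\rho=\frac{\epsilon^2\delta}{C_1M^2},\qquad \frac{T}{\log^2T}\ge\frac{C_2M^6}{\epsilon^4\delta^4}.
$$

*With probability at least $1-\delta$, the output satisfies*

$$
\max_x\Big|\log\frac{p_{\hat\theta}(x)}{p^*(x)}\Big|\le\epsilon,\qquad \max_{i,x}L_i(x)\le K+1.
$$

Each update takes $O(kMr)$ operations. With $M=M_0$, the total time is thus $k\,n^{O(r)}\operatorname{poly}(1/\epsilon,1/\delta)$.

*Rough sketch of the proof.* The full proof is in Sections A and B. With high probability, a hidden unit fires only when its clause is satisfied. It then contributes essentially $c_jI_j(x)$ to $f_\theta$, where $I_j$ is the indicator of the clause and $c_j>0$ is its learned strength. Put

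$$
f_c=\sum_jc_jI_j,\qquad z=f_c-f^*,\qquad \Omega(c)=\sum_jA^{|S_j|}\,\mathbb E_{p^*}[I_j]\,c_j .
$$

Let $\Omega^*$ be the least value of $\Omega$ among nonnegative representations of $f^*$ up to a constant. A potential function bounds the time average of

$$
\mathbb E[z(x')-z(x)]+\rho\,(\Omega(c)-\Omega^*)\tag{3}
$$

by $O(M\log T/\sqrt T)$. The first term is nonnegative for every $k$, and it controls the error at each visible unit of bounded load. The second term deals with the remaining units, as we explain next.

### 4.2 Stability of the Gibbs Sampler

A bound on $\Omega(c)$ directly controls only the average load. It would allow a few visible units to freeze and retain incorrect interactions. The next lemma rules this out when the cost is close to minimal. Set

$$
K=2r(2A^r\Lambda+1),\qquad B=\Big\{i:\sum_{j:\,i\in S_j}c_j>K\Big\},\qquad \zeta=\sum_{U\not\subseteq B}|\hat z(U)|.\tag{4}
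$$

Thus $B$ is the set of overloaded units, and $\zeta$ is the error in the interactions that involve a unit outside $B$.

**Lemma 4.2 (Cost of freezing).** *Every $c\ge0$ satisfies $\Omega(c)-\Omega^*\ge|B|-2A^r\zeta$.*

The proof averages the overloaded variables out of the model and then restores their true interactions. The first operation saves more than the second costs. The first term of (3) controls $\zeta^2$, so for small $\rho$ the two terms force $B$ to be empty at most iterates.

Bounded loads also make the trained network an efficient sampler.

**Corollary 4.3.** *On the event in Theorem 4.1, the spectral gap of the visible chain $x\to h\to x'$ of the trained RBM is at least $e^{-K-3}$ times the spectral gap of the random-site Glauber dynamics of $p^*$.*

## 5 Learning from a Fixed Training Set

### 5.1 CD with a Gated Sparsity Cost

We now draw $N$ independent examples from $p^*$ once. Each update uses a uniformly random example from this set.

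**Theorem 5.1 (Generalization).** *There is a universal constant $C$ such that the following holds with $Q=e^{Cr\Lambda}$. Let $p^*$ satisfy (2), let $k\ge1$, and let $\epsilon,\delta\in(0,1)$. Run CD-$k$ with the gated cost, and suppose that*

$$
N\ge\frac{Qk^4n^3\log(M/\delta)}{\epsilon^4\delta^2},\qquad \frac{T}{\log^2T}\ge\frac{QM^2}{\epsilon^4\delta^2}.
$$

*With probability at least $1-\delta$ over the data and the algorithm,*

$$
\max_i\ \mathbb E_{x\sim p^*}\big|p_{\hat\theta}(x_i\mid x_{-i})-p^*(x_i\mid x_{-i})\big|\le\epsilon\tag{5}
$$

*and*

$$
\max_x\big|\log(p_{\hat\theta}(x)/p^*(x))\big|\le QknM\epsilon .\tag{6}
$$

*Rough sketch of the proof.* The penalty keeps $\|c\|_1=O(kn)$ at most iterates. A Gibbs step can be simulated by first drawing a list of candidate hidden units, independently of the input. The expected length of this list is at most $\|c\|_1$. The whole inference phase is therefore a mixture of maps with short descriptions. A union bound over these maps shows that the empirical and population versions of the first term in (3) are uniformly close. Section C gives the details.

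### 5.2 Dependence on Order and Temperature

For fixed $r\ge4$ and fixed remaining parameters, (5) needs asymptotically fewer examples than there are hidden units. The exponent of $n$ in the sample size does not depend on $r$.

No algorithm achieves pointwise accuracy with an exponent independent of $r$. To see this, let $g$ be the average of all monomials of degree $r$. The uniform distribution and the MRF with potential $g$ differ by a constant factor at the all-ones point. However, their KL divergence is $\log\mathbb E e^g\le\mathbb Eg^2=1/\binom nr$, with expectations under the uniform distribution.

Replacing $\epsilon$ by $\epsilon/(QknM)$ in (6) gives pointwise accuracy with time and sample size $(e^\Lambda n)^{O(r)}\operatorname{poly}(k,1/\epsilon,1/\delta)$. The dependence on $\Lambda$ is singly exponential, as it is for the algorithm of Klivans & Meka (2017).

## 6 Conclusion

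We proved that an RBM trained by one-step contrastive divergence can learn every bounded-width MRF of fixed order in polynomial time. The Gibbs chain need not mix during training. It is enough that each visible unit is released with constant probability, and a sparsity penalty provides this property. The same sparsity yields generalization from a training set much smaller than the network.

**Limitations and future directions.** Our results use sparse connectivity, saturated initial weights and a sparsity cost. Each hidden unit keeps its preferred pattern, so training selects features without rotating them. We prove no convergence guarantee for unpenalized CD from a dense Gaussian initialization. The polynomial exponents are not optimized and do not improve on those of specialized MRF algorithms. The constants $C_1,C_2$ in Theorem 4.1 are doubly exponential in $r\Lambda$, unlike the constant in Theorem 5.1. Extending the analysis to dense weights and to deep Boltzmann machines are natural next steps.

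## References

- E. Agliari, A. Lepre, E. Roscani. Classifications in modular restricted Boltzmann machines. arXiv:2610.08612, 2026.
- E. Amid, M. Warmuth. Reparameterizing mirror descent as gradient descent. *NeurIPS*, 2020.
- G. Bresler, R.-D. Buhai. Learning restricted Boltzmann machines with sparse latent variables. *NeurIPS*, 2020.
- G. Bresler, F. Koehler, A. Moitra. Learning restricted Boltzmann machines via influence maximization. *STOC*, 2019.
- M. Carreira-Perpiñán, G. Hinton. On contrastive divergence learning. *AISTATS*, 2005.
- A. Decelle, C. Furtlehner, B. Seoane. Equilibrium and non-equilibrium regimes in the learning of restricted Boltzmann machines. *NeurIPS*, 2021.
- R. Edwards, A. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D*, 1988.
- Y. Freund, D. Haussler. Unsupervised learning of distributions on binary vectors using two layer networks. *NIPS*, 1991.
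- U. Ghai, Z. Lu, E. Hazan. Non-convex online learning via algorithmic equivalence. *NeurIPS*, 2022.
- P. Glaser, K. H. Huang, A. Gretton. Near-optimality of contrastive divergence algorithms. *NeurIPS*, 2024.
- S. Goel, A. Klivans, F. Koehler. From Boltzmann machines to neural networks and back again. *NeurIPS*, 2020.
- L. Hamilton, F. Koehler, A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. *NIPS*, 2017.
- G. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 2002.
- G. Hinton. A practical guide to training restricted Boltzmann machines. In *Neural Networks: Tricks of the Trade*, 2012.
- G. Hinton, S. Osindero, Y. W. Teh. A fast learning algorithm for deep belief nets. *Neural Computation*, 2006.
- A. Hyvärinen. Consistency of pseudolikelihood estimation of fully visible Boltzmann machines. *Neural Computation*, 2006.
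- B. Jiang, T.-Y. Wu, Y. Jin, W. H. Wong. Convergence of contrastive divergence algorithm in exponential family. *Annals of Statistics*, 2018.
- R. Karakida, M. Okada, S. Amari. Dynamical analysis of contrastive divergence learning: Restricted Boltzmann machines with Gaussian visible units. *Neural Networks*, 2016.
- Y. Khoo, J. Pan. Understanding gradient dynamics of restricted Boltzmann machines for variational inference. arXiv:2612.05267, 2026.
- A. Klivans, R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.
- N. Le Roux, Y. Bengio. Representational power of restricted Boltzmann machines and deep belief networks. *Neural Computation*, 2008.
- M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, second edition. MIT Press, 2018.
- G. Montúfar, J. Rauh. Hierarchical models as marginals of hierarchical models. *International Journal of Approximate Reasoning*, 2017.
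- V. Nair, G. Hinton. 3D object recognition with deep belief nets. *NIPS*, 2009.
- S. Natzuka Junior. Noise effects of CD-1 training near the mode-learning transition in restricted Boltzmann machines. arXiv:2612.01711, 2026.
- P. Smolensky. Information processing in dynamical systems: Foundations of harmony theory. In *Parallel Distributed Processing*, 1986.
- G. C. Süleymanoğlu. Thermodynamic regulation of finite-time Gibbs training in energy-based models: A restricted Boltzmann machine study. arXiv:2603.02525, 2026.
- I. Sutskever, T. Tieleman. On the convergence properties of contrastive divergence. *AISTATS*, 2010.
- M. Ullrich. Comparison of Swendsen–Wang and heat-bath dynamics. *Random Structures & Algorithms*, 2013.
- L. Younes. Synchronous Boltzmann machines can be universal approximators. *Applied Mathematics Letters*, 1996.
- A. Yuille. The convergence of contrastive divergences. *NIPS*, 2004.

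# Appendices

## A Analysis of the Inference Phase

For a function $g$ on the cube, write

$$
\partial_ig(x)=\tfrac12\big(g(x^{i\to1})-g(x^{i\to-1})\big),\qquad \partial_U=\prod_{i\in U}\partial_i,\qquad \|g\|=\sum_{U\ne\emptyset}|\hat g(U)|.
$$

Condition (2) gives $|\partial_if^*|\le\Lambda$ and $\|f^*\|\le\Lambda n$. Hence flipping one coordinate changes $p^*$ by a factor of at most $A-1$. Each value of $x_i$ has conditional probability at least $1/A$ given all other coordinates, and therefore also given any subset of them.

We assume $T\ge(r+1)^2$, which follows from the hypotheses of either theorem when the constants are large enough.

### A.1 Coupling with a Hard Sampler

Define

$$
I_j(x)=\mathbf 1[x_{S_j}=\xi_j],\qquad \beta_j=b_j+\sum_{i\in S_j}\xi_{ji}w_{ji},\qquad c_j=\phi(\beta_j),\qquad \ell_i(x)=\sum_{j:\,i\in S_j}c_jI_j(x).
$$

Initially $\beta_j=0$. We always have $\sigma(\beta_j)=1-e^{-c_j}\le c_j$ and $\ell_i\le L_i$.

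Consider the distribution

$$
p_c(x,h)\propto\prod_{j:\,h_j=1}e^{\beta_j}I_j(x).
$$

Its visible marginal is proportional to $e^{f_c(x)}$. Its block Gibbs sampler works as follows.

1. Given $x$, the $h_j$ are independent Bernoulli variables with means $\sigma(\beta_j)I_j(x)$.
2. A visible unit adjacent to an active hidden unit keeps its value. All other visible units are called *free* and are resampled independently and uniformly.

Given $x$, unit $i$ is free with probability $e^{-\ell_i(x)}$.

The *hard process* applies update (1) using this sampler. With the gated cost, it also replaces $L_i(x)$ in the gate by $\min\{L_i(x),\ell_i(x)+1\}$.

In the hard process, every change in $(w_j,b_j)$ is a multiple of $(\xi_j,1)$. With $\eta_j=(|S_j|+1)\eta\le1$, this gives

$$
\Delta\beta_j=\eta_j[(1-\rho_j)h_j-h_j'],\qquad \xi_{ji}w_{ji}\ge2H-|\beta_j|/2 .\tag{S.1}
$$

Conditionally on the past,

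$$
|\Delta\beta_j|\le\eta_j,\qquad \Pr(\Delta\beta_j\ne0)\le2\sigma(\beta_j).\tag{S.2}
$$

**Lemma A.1.** *For any distribution of the examples, CD and the hard process can be coupled so that the following holds with probability at least $1-1/T$. Their parameters agree at all times $t\le T$, and at these times*

$$
0\le f_\theta-f_c\le1/T,\qquad 0\le L_i-\ell_i\le1/T\quad\text{for all }i.
$$

*Proof.* Call a state of the hard process *regular* if $\max_j|\beta_j|\le H$.

In a regular state, (S.1) gives $\xi_{ji}w_{ji}\ge H$. If $I_j(x)=1$, then $u_j(x)=\beta_j$. If $I_j(x)=0$, then $u_j(x)\le\beta_j-2H\le-H$, so both $\phi(u_j(x))$ and $\sigma(u_j(x))$ are at most $e^{-H}$. Since $Me^{-H}\le1/T$, the two displayed bounds hold, and the gates of the two processes agree.

Suppose that the processes have agreed so far and the state is regular. The laws of each hidden draw differ by at most $e^{-H}$ in total variation. A free visible unit is uniform in both processes. For any other visible unit $i$, the weights from its active neighbors all have sign $x_i$ and magnitude at least $H$, so CD flips it with probability at most $e^{-2H}$. An update uses $(k+1)M+kn\le3kM$ draws. We can therefore couple the processes so that they separate at a regular state with probability at most $3kMTe^{-H}$.

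To leave the regular states, some $\beta_j$ must move outward from a value with $|\beta_j|>H-1$.

- If $\beta_j<1-H$, this has probability at most $2e^{1-H}$ by (S.2).
- If $\beta_j>H-1$, an increase requires $h_j=1$ and $h_j'=0$. An active unit keeps its clause satisfied, so it turns off at the next draw with probability at most $e^{-\beta_j}$. An increase thus has probability at most $ke^{1-H}$.

A union bound over units and updates gives at most $6kMTe^{-H}$. The total failure probability is at most $9kMTe^{-H}=1/T$. ∎

### A.2 Signal of a Short Chain

For a distribution $\mu$ on the cube, put

$$
\mathcal E_\mu(c)=\mathbb E[z(x')-z(x)],\qquad z=f_c-f^*,
$$

where $x\sim\mu$ and $x'$ results from $k$ steps of the hard sampler. We abbreviate $\mathcal E=\mathcal E_{p^*}$.

**Lemma A.2.** *For every $k\ge1$ and every $i$,*

$$
\mathcal E(c)\ge\tfrac12\,\mathbb E_{p^*}\big[e^{-\ell_i}\tanh^2(\partial_iz)\big].
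$$

*Proof.* Let $p'$ be the law of $x'$. Since $z=\log(p_c/p^*)$ up to a constant,

$$
\mathcal E(c)=\mathrm{KL}(p^*\|p_c)-\mathrm{KL}(p'\|p_c)+\mathrm{KL}(p'\|p^*).
$$

The first two terms form the objective of Hinton (2002), and the third is nonnegative.

Put $q(x,h)=p^*(x)p_c(h\mid x)$. The first term equals the divergence between the joint laws $q$ and $p_c$. The channel from the first hidden state to $x'$ maps the hidden marginal of $q$ to $p'$, and that of $p_c$ to $p_c$. By data processing, $\mathrm{KL}(p'\|p_c)$ is at most the divergence between the marginals of $h$, which is at most that between the marginals of $(h,x_{-i})$. The chain rule now gives

$$
\mathcal E(c)\ge\mathbb E_q\,\mathrm{KL}\big(q(x_i\mid h,x_{-i})\,\big\|\,p_c(x_i\mid h,x_{-i})\big).
$$

When $i$ is free, the second conditional is uniform. Since $q(x,h)\propto e^{-z(x)}p_c(x,h)$, the first then has mean $-\tanh\partial_iz(x)$. By Pinsker's inequality their divergence is at least $\frac12\tanh^2\partial_iz(x)$. Finally, $i$ is free with probability $e^{-\ell_i(x)}$ given $x$. ∎

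**Lemma A.3.** *If $g$ has degree at most $r$ and $B\subseteq[n]$, then*

$$
\sum_{V\not\subseteq B}|\hat g(V)|\le MA^r\max_{i\notin B}\mathbb E_{p^*}|\partial_ig|,
$$

*where an empty maximum is zero.*

*Proof.* Flipping a coordinate changes $p^*$ by a factor of at most $A-1$. Every function $F$ therefore satisfies $\mathbb E_{p^*}|\partial_mF|\le(A/2)\,\mathbb E_{p^*}|F|$. Iterating gives

$$
\mathbb E_{p^*}|\partial_Ug|\le A^r\,\mathbb E_{p^*}|\partial_ig|\qquad(i\in U,\ |U|\le r).
$$

For every $x$, the multilinear Taylor expansion is $g(y)=\sum_{|U|\le r}\partial_Ug(x)\prod_{m\in U}(y_m-x_m)$. It implies $|\hat g(V)|\le\sum_{U\supseteq V}|\partial_Ug(x)|$.

Sum over $V\not\subseteq B$ and take expectations. Each $U$ that appears contains an index outside $B$ and is counted at most $2^{|U|}$ times. The claim follows from $\sum_{1\le|U|\le r}2^{|U|}=M_0\le M$. ∎

### A.3 Proof of Proposition 3.1

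Fix $x$ and $i$, draw $h$ given $x$, and put $F=\sum_jh_jw_{ji}x_i$. The summands are independent and sub-Gaussian with norm $O(n^{-1/2})$. By Gaussian integration by parts, each has mean $\alpha/n$, where $\alpha=\mathbb E\sigma'(G)>0$ and $G\sim\mathcal N(0,1)$.

Hoeffding's inequality for sub-Gaussian variables gives $\Pr(F\le\alpha M/(2n))\le e^{-c_0M/n}$ for a universal $c_0\in(0,\alpha]$. On the complementary event, unit $i$ flips with probability $\sigma(-2F)\le e^{-\alpha M/n}$. The first change in the chain must occur from the state $x$, so a union bound over $n$ units and $k$ steps completes the proof. ∎

## B Analysis of the Learning Phase

### B.1 Potential Function

Every monomial can be represented with nonnegative strengths, because

$$
1\pm\chi_U(x)=2\sum_{\xi\in\{\pm1\}^U:\ \chi_U(\xi)=\pm1}\mathbf 1[x_U=\xi].\tag{S.3}
$$

Call $\bar c\in[0,\infty)^M$ a *comparator* if $f_{\bar c}-f^*$ is constant and $\|\bar c\|_1\le2A^r\Lambda n$. Define

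$$
\mathcal P_\mu(\theta)=\mathbb E_{x\sim\mu}\sum_j\rho_jI_j(x)(c_j-\bar c_j),
$$

where $\rho_j\in[0,1]$ may depend on $\theta$ and $x$.

**Lemma B.1.** *Run the hard process on independent examples from any distribution $\mu$. For every fixed comparator,*

$$
\mathbb E\big[\mathcal E_\mu(c_\tau)+\mathcal P_\mu(\theta_\tau)\big]\le \mathrm{Reg}_T:=e^{C_3r\Lambda}\,\frac{M\log T}{\sqrt T},
$$

*where $c_\tau$ is the vector of strengths at time $\tau$ and $C_3$ is universal.*

*Proof.* Put

$$
\Psi_j(\beta)=\int_0^\beta\frac{\phi(u)-\bar c_j}{\sigma(u)}\,du,\qquad \Psi=\sum_j\frac{\Psi_j(\beta_j)}{\eta_j}.
$$

Then $\Psi=0$ initially, and

$$
\Psi_j''(u)=1-(\phi(u)-\bar c_j)e^{-u}\le1+\bar c_je^{-u}.
$$

**One update.** Conditionally on the past, (S.1) and (S.2) give

$$
\mathbb E\,\Delta\beta_j=\eta_j\sigma(\beta_j)\,\mathbb E[(1-\rho_j)I_j(x)-I_j(x')],\qquad \mathbb E(\Delta\beta_j)^2\le2\eta_j^2\sigma(\beta_j).
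$$

Since $|\Delta\beta_j|\le1$, the expected second-order Taylor remainder of $\Psi_j$ is at most

$$
\eta_j^2\sigma(\beta_j)\big(1+\bar c_je^{1-\beta_j}\big)\le\eta_j^2(1+3\bar c_j).
$$

In the first-order term the factor $\sigma(\beta_j)$ cancels. Moreover, $\sum_j(c_j-\bar c_j)I_j$ equals $z$ up to a constant. Hence

$$
\mathbb E\,\Delta\Psi\le-\mathcal E_\mu(c)-\mathcal P_\mu(\theta)+(r+1)\eta\,(M+3\|\bar c\|_1).\tag{S.4}
$$

**Lower bound on the potential.** For $u\ge0$, the integrand is at least $-2\bar c_j$, and it is nonnegative once $u\ge\bar c_j$. For $u\le0$, we have $\phi(u)/\sigma(u)\le2$. Therefore

$$
\Psi_j(\beta)\ge-2\bar c_j^2-2\log(1+e^{-\beta}).
$$

By (S.2), each update increases $\mathbb Ee^{-\beta_j}$ by at most $2(e-1)<4$. Jensen's inequality and $\eta_j\ge2\eta$ then show that, at time $T$,

$$
\mathbb E\Psi\ge-\big(\|\bar c\|_1^2+M\log(4T+2)\big)/\eta .
$$

**Summation.** Sum (S.4) over the updates and divide by $T$. The expectation in the lemma is at most

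$$
\frac{\|\bar c\|_1^2+M\log(4T+2)+(r+1)(M+3\|\bar c\|_1)}{\sqrt T}.
$$

The claim follows from $\|\bar c\|_1\le2A^r\Lambda n$ and $M\ge2n^2$. ∎

### B.2 Proof of Lemma 4.2

Write $a_j=A^{|S_j|}\,\mathbb E_{p^*}I_j$, so that $\Omega(c)=\sum_ja_jc_j$. Conditional probabilities under $p^*$ are at least $1/A$. Consequently $a_j\ge1$, and $a_{j'}\le a_j$ whenever clause $j'$ is obtained by deleting variables from clause $j$.

For a polynomial $g$ of degree at most $r$, let

$$
\Gamma(g)=\min\{\Omega(c):c\ge0,\ f_c-g\text{ is constant}\}.
$$

The feasible set is nonempty by (S.3), and the minimum is attained because $a_j\ge1$. The function $\Gamma$ is subadditive, and $\Gamma(f^*)=\Omega^*$. The clauses in (S.3) are mutually exclusive, so that representation costs at most $2A^r$. Thus

$$
\Gamma(g)\le2A^r\|g\|.\tag{S.5}
$$

Let $\Pi$ average the coordinates in $B$ uniformly. It deletes exactly the monomials that meet $B$. Therefore

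$$
f^*=\Pi f_c-\Pi z+(f^*-\Pi f^*),\qquad \|\Pi z\|\le\zeta,\qquad \|f^*-\Pi f^*\|\le\Lambda|B|.\tag{S.6}
$$

Suppose that $m=|S_j\cap B|\ge1$. Then $\Pi I_j$ is either constant or equal to $2^{-m}I_{j'}$ for a shorter clause $j'$. In both cases the cost of the term $c_jI_j$ falls by at least half. The other terms are unchanged. Hence

$$
\Gamma(\Pi f_c)\le\Omega(c)-\frac12\sum_{j:\,S_j\cap B\ne\emptyset}a_jc_j\le\Omega(c)-\frac{K|B|}{2r}.
$$

The last step uses $a_j\ge1$, the definition of $B$, and $|S_j|\le r$.

Applying $\Gamma$ to (S.6) and using (S.5), we obtain

$$
\Omega^*\le\Omega(c)-\frac{K|B|}{2r}+2A^r\zeta+2A^r\Lambda|B|=\Omega(c)-|B|+2A^r\zeta .\qquad∎
$$

### B.3 Proof of Theorem 4.1

We first analyze the hard process. For $i\notin B$, we have $\ell_i\le K$ and $|\partial_iz|\le K/2+\Lambda\le K$. The inequality $|\tanh t|\ge|t|/(1+|t|)$, Lemma A.2 and Jensen's inequality give

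$$
\mathcal E(c)\ge\frac{e^{-K}}{2(1+K)^2}\big(\mathbb E_{p^*}|\partial_iz|\big)^2 .
$$

By Lemma A.3,

$$
\mathcal E(c)\ge\kappa\zeta^2,\qquad \kappa=\frac{e^{-K}}{2(1+K)^2A^{2r}M^2}.\tag{S.7}
$$

This also holds when $B=[n]$, since then $\zeta=0$.

Let $\bar c$ attain $\Gamma(f^*)$. By (S.5), $\|\bar c\|_1\le\Omega^*\le2A^r\Lambda n$, so $\bar c$ is a comparator. For the constant cost, $\mathcal P_{p^*}=\rho(\Omega(c)-\Omega^*)$. Lemma 4.2 and (S.7) yield

$$
\mathcal E+\mathcal P_{p^*}\ge\kappa\zeta^2-2A^r\rho\zeta+\rho|B|\ge\frac\kappa2\zeta^2+\rho|B|-\frac{2A^{2r}\rho^2}{\kappa}.
$$

Choose $C_1=64(1+K)^2e^KA^{4r}$. Then $\rho=\kappa\epsilon^2\delta/(32A^{2r})$, and every $\rho_j$ is at most one.

If $B\ne\emptyset$ or $\zeta>\epsilon/4$, the nonnegative quantity $\kappa\zeta^2/2+\rho|B|$ is at least $\rho$. Lemma B.1 and Markov's inequality therefore give, at time $\tau$,

$$
\Pr(B\ne\emptyset\text{ or }\zeta>\epsilon/4)\le\frac{\mathrm{Reg}_T}{\rho}+\frac{2A^{2r}\rho}{\kappa}\le\frac{\mathrm{Reg}_T}{\rho}+\frac\delta{16}.
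$$

For $C_2$ large enough, $\mathrm{Reg}_T\le\rho\delta/2$ and $1/T\le\min(\epsilon,\delta)/4$. So with probability at least $1-\delta$, the coupling of Lemma A.1 succeeds, $B=\emptyset$, and $\|z\|=\zeta\le\epsilon/4$.

On this event, the oscillation of $f_{\hat\theta}-f^*$ is at most $\epsilon/2+1/T\le\epsilon$. This oscillation bounds $|\log(p_{\hat\theta}/p^*)|$. Finally, $L_i\le\ell_i+1/T\le K+1$. ∎

### B.4 Proof of Corollary 4.3

We compare Dirichlet forms, in the spirit of Ullrich (2013). The Dirichlet form of the visible chain at a function $g$ is $\mathbb E\operatorname{Var}(g(x)\mid h)$ under $p_{\hat\theta}$. When all neighbors of $i$ are off, $x_i$ is uniform given $(h,x_{-i})$. For each $i$, therefore,

$$
\mathbb E\operatorname{Var}(g\mid h)\ge\mathbb E\operatorname{Var}(g\mid h,x_{-i})\ge\mathbb E_{p_{\hat\theta}}\big[e^{-L_i}(\partial_ig)^2\big]\ge e^{-K-2}\,\mathbb E_{p^*}(\partial_ig)^2 .
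$$

The average over $i$ of $\mathbb E_{p^*}(\partial_ig)^2$ is at least the Glauber Dirichlet form $\frac1n\sum_i\mathbb E_{p^*}\operatorname{Var}_{p^*}(g\mid x_{-i})$. Also, $\operatorname{Var}_{p^*}g\ge e^{-1}\operatorname{Var}_{p_{\hat\theta}}g$ because $p^*\ge e^{-1}p_{\hat\theta}$. The variational formula for the spectral gap gives the claim. ∎

## C Analysis with a Fixed Training Set

Let $\hat p$ be the empirical distribution. Define $\bar c$ by applying (S.3) to each monomial of $f^*$, using the sign of its coefficient. Then

$$
\|\bar c\|_1\le2^r\Lambda n,\qquad \bar\ell_i(x):=\sum_{j:\,i\in S_j}\bar c_jI_j(x)\le2\Lambda .
$$

In particular, $\bar c$ is a comparator. Put

$$
K_0=2\Lambda+1,\qquad R=12rA^r\Lambda kn,\qquad \psi(t)=\min\{1,(t-K_0)_+\}.
$$

### C.1 Uniform Convergence

**Lemma C.1.** *Suppose that $N\ge2A^{2r}\log(12M/\delta)$. Put $\Delta=C_4R\sqrt{kR\log(M/\delta)/N}$ for a sufficiently large universal constant $C_4$. With probability at least $1-\delta/4$, the following hold for all $i$, $j$ and all strength vectors with $\|c\|_1\le R$:*

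1. $\mathbb E_{\hat p}I_j\ge A^{-r}/2$;
2. $|\mathcal E_{\hat p}(c)-\mathcal E(c)|\le\Delta$;
3. $\mathbb E_{p^*}\psi(\ell_i)\le\mathbb E_{\hat p}\psi(\ell_i)+\Delta$.

*Proof.* We show that each statement fails with probability at most $\delta/12$.

**Statement 1.** This follows from $\mathbb E_{p^*}I_j\ge A^{-r}$, Hoeffding's inequality and a union bound over $j$.

**Statement 2.** A step of the hard sampler can be generated from two random objects that do not depend on $x$. The first is a set $D\subseteq[M]$ that contains each $j$ independently with probability $\sigma(\beta_j)$. The second is a uniform vector $y\in\{\pm1\}^n$. The active units are the members of $D$ whose clauses are satisfied, and each free unit $i$ takes the value $y_i$.

Thus $x'=\Phi_\omega(x)$ for a seed $\omega=(D_1,y_1,\dots,D_k,y_k)$. The law of $\omega$ depends on $c$, but the map $\Phi_\omega$ does not. Put

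$$
|\omega|=\sum_{m=1}^k|D_m|,\qquad \nu(\omega)=2^{-kn}e^{-k}M^{-|\omega|}.
$$

Then $\sum_\omega\nu(\omega)=e^{-k}(1+1/M)^{kM}\le1$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/12$, all $j$ and $\omega$ satisfy

$$
\big|(\mathbb E_{\hat p}-\mathbb E_{p^*})[I_j\circ\Phi_\omega-I_j]\big|\le\sqrt{\frac2N\log\frac{24M}{\delta\,\nu(\omega)}} .
$$

For $\|c\|_1\le R$, we have $\mathbb E|\omega|\le kR$ and $\|c-\bar c\|_1\le2R$. Multiply by $|c_j-\bar c_j|$, sum over $j$, and average over $\omega$. Jensen's inequality gives

$$
|\mathcal E_{\hat p}(c)-\mathcal E(c)|\le2R\sqrt{\frac2N\Big(\log\frac{24M}\delta+k(n+1)+kR\log M\Big)}\le\Delta .
$$

**Statement 3.** We use the standard Rademacher bound (Mohri et al., 2018). For a class of $[0,1]$-valued functions with Rademacher complexity $\mathfrak R_N$, with probability at least $1-\delta'$, every population mean exceeds its empirical mean by at most

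$$
2\mathfrak R_N+\sqrt{\log(1/\delta')/(2N)} .
$$

Each $\ell_i$ lies in the convex hull of $0,RI_1,\dots,RI_M$, and $\psi$ is 1-Lipschitz. The contraction lemma and Massart's lemma give $\mathfrak R_N\le R\sqrt{2\log(M+1)/N}$ for the class of all functions $\psi(\ell_i)$. Take $\delta'=\delta/12$. ∎

### C.2 Proof of Theorem 5.1

Fix a training set satisfying Lemma C.1, and run the hard process with $\mu=\hat p$.

**Step 1: The penalty.** Let $g_i(x)\in\{0,1\}$ indicate that the gate of unit $i$ is on. Then

$$
\mathcal P_{\hat p}=\frac1r\sum_i\mathbb E_{\hat p}\big[g_i\,(\ell_i-\bar\ell_i)\big].
$$

If $g_i=1$, then $\ell_i>2\Lambda\ge\bar\ell_i$. If $\ell_i>K_0$, then $g_i=1$. Consequently,

$$
\mathcal P_{\hat p}\ge\mathcal D(c):=\frac1r\sum_i\mathbb E_{\hat p}(\ell_i-K_0)_+ .
$$

Put $Y(c)=\mathcal E_{\hat p}(c)+\mathcal D(c)$. Lemma B.1 gives $\mathbb EY(c_\tau)\le\mathrm{Reg}_T$.

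**Step 2: Large strengths.** In one Gibbs step, a satisfied clause can be broken only if one of its variables is free. From any state $x$, the expected decrease of $f_c$ is therefore at most

$$
\sum_i\ell_i(x)e^{-\ell_i(x)}\le n.
$$

Since $|f^*|\le\Lambda n$, it follows that $\mathcal E_{\hat p}(c)\ge-kn-2\Lambda n$ for every $c$.

If $\mathcal D(c)>4\Lambda kn$, we conclude that $Y(c)\ge1$. Otherwise, Statement 1 of Lemma C.1 gives

$$
\|c\|_1\le2A^r\,\mathbb E_{\hat p}f_c\le2A^r\sum_i\mathbb E_{\hat p}\ell_i\le2A^r\big(nK_0+r\mathcal D(c)\big)\le R.
$$

Thus every $c$ satisfies $Y(c)\ge1$ or $\|c\|_1\le R$.

**Step 3: The population error.** Define

$$
X(c)=\begin{cases}\max_i\mathbb E_{p^*}\tanh^2(\partial_iz)&\text{if }\|c\|_1\le R,\\ 1&\text{otherwise,}\end{cases}
\qquad\qquad\gamma=2re^{K_0+1}.
$$

Suppose that $\|c\|_1\le R$. Split the expectation according to whether $\ell_i\le K_0+1$. Lemma A.2 and Statements 2 and 3 of Lemma C.1 give

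$$
\begin{aligned}
\mathbb E_{p^*}\tanh^2(\partial_iz)&\le2e^{K_0+1}\mathcal E(c)+\mathbb E_{p^*}\psi(\ell_i)\\
&\le\gamma\big(\mathcal E(c)+\mathcal D(c)+\Delta\big)\\
&\le\gamma\big(Y(c)+2\Delta\big).
\end{aligned}
$$

If $\|c\|_1>R$, then $Y(c)\ge1$ by Step 2. Hence $X(c)\le\gamma(Y(c)+2\Delta)$ for every $c$.

We have $\gamma=e^{O(r\Lambda)}$ and $\Delta^2\le e^{O(r\Lambda)}k^4n^3\log(M/\delta)/N$. For a sufficiently large universal $C$, the assumptions on $N$ and $T$ imply

$$
\mathbb EX(c_\tau)\le\gamma(\mathrm{Reg}_T+2\Delta)\le\epsilon^2\delta/8,\qquad 1/T\le\min(\epsilon,\delta)/4 .
$$

By Markov's inequality, $X(c_\tau)\le\epsilon^2/4$ except with probability $\delta/2$. Together with Lemmas C.1 and A.1, the total failure probability is at most $\delta$. We work on the event that none of these failures occurs.

**Step 4: The two guarantees.** For every $i$,

$$
|p_c(x_i\mid x_{-i})-p^*(x_i\mid x_{-i})|=\tfrac12|\tanh\partial_if_c-\tanh\partial_if^*|\le|\tanh\partial_iz|.
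$$

The right side has mean at most $\epsilon/2$. Replacing $f_c$ by $f_{\hat\theta}$ changes each conditional probability by at most $1/T$. This proves (5).

Since $X(c_\tau)<1$, we have $\|c_\tau\|_1\le R$ and hence $|\partial_iz|\le R$. The inequality $|t|\le(1+|t|)|\tanh t|$ gives $\mathbb E_{p^*}|\partial_iz|\le(1+R)\epsilon/2$. Lemma A.3 with $B=\emptyset$ now yields

$$
\max_x\Big|\log\frac{p_{\hat\theta}(x)}{p^*(x)}\Big|\le2\|z\|+\frac1T\le MA^r(1+R)\epsilon+\frac1T\le QknM\epsilon .
$$

This proves (6). ∎
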